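\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\C}{\mathbb C}
\newcommand{\cG}{\mathcal G}

\title{On the cost of numerical stability in sketched GMRES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketched GMRES saves work by orthogonalizing each Krylov vector against only a few earlier ones. We bound, matrix by matrix, how much of this work is needed in precision $u$. The results concern methods built from products with $A$ and linear combinations of vectors, under normwise rounding errors, when the problem size is at most a small power of $1/u$. If the eigenvalues of $A$ are separated and the eigenvector expansion of $b$ is well conditioned, the least number of vector updates per step that gives a well-conditioned basis after $m$ steps is of order
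\[
1+\frac{1}{m\log(1/u)}\sum_{i<j\le m}\log\frac{h_i}{h_j},
\]
where the $h_j$ are the subdiagonal Arnoldi coefficients. The leading constant is asymptotically between $1$ and $2$. For every moderately conditioned matrix, with no assumption on bases or restarts, we also bound the work needed for a backward stable solution with a Gaussian right-hand side. Here the lower and upper bounds are constant multiples of one pseudospectral quantity, taken at two perturbation levels. The lower bounds cover every adaptive truncation rule. The upper bounds use complex arithmetic and precomputed data, so they establish sharpness and are not practical solvers.
\end{abstract}

\section{Introduction}

This paper studies the work that is needed to solve a linear system
\begin{equation}
Ax=b,\qquad A\in\mathbb F^{n\times n},\quad \mathbb F\in\{\mathbb R,\C\},
\end{equation}
stably by sketched GMRES (sGMRES)~\cite{NT}. In $m$ steps, GMRES performs about $m^2/2$ vector updates, and so does its randomized Gram--Schmidt variant~\cite{BG}. Sketching the least squares problem removes the need for an orthogonal basis. One can then project out only $t$ vectors per step, and in exact arithmetic every $t$ works.

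Burke, Carson, and Ma~\cite{BCM} analyze what happens in finite precision. They bound the backward error of sGMRES through the condition number of the basis, give conditions under which restarts remove this dependence, and propose doubling $t$ when an indicator of instability grows. On one of their test matrices $t$ stays small, and on another it grows to $m$. This raises the question of which $t$ a given problem requires, and whether a better rule for selecting the projections could avoid the growth.

We first answer this question for the task of building a well-conditioned basis. Let $h_j=h_{j+1,j}$ be the subdiagonal coefficients of the exact Arnoldi process for $(A,b)$, with $\norm A\le1$ and $h_0=1$. Put
\begin{equation}\label{eq:D}
L=\log(1/u),\qquad D_m=\sum_{0\le i<j\le m}\log\frac{h_i}{h_j}.
\end{equation}
Geometrically, $D_m$ is twice the signed area between the graph of $j\mapsto\log(h_1\cdots h_j)$ and its chord. For pairs $(A,b)$ with separated eigenvalues and a well-conditioned eigenvector expansion, we show that about $D_m/L$ updates are necessary and about $2D_m/L$ are sufficient, up to $O(m)$. A version of the lower bound holds for every matrix. For a complex Gaussian matrix, the optimal number of updates per step is $\Theta(1+m^2/(nL))$.

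A well-conditioned basis is not necessary for convergence~\cite{BCM,GS}, so we then treat the linear system itself. For every matrix of moderate condition number, we bound the work of a backward stable solve from both sides. The relevant quantity is the total logarithmic excess of the best residual polynomial over a tolerance, summed over the eigenvalues of a nearby matrix. The lower bound allows singular bases, restarts, and recycled vectors. In both problems the two-sided results require $\log n$ to be at most a small multiple of $L$, and the upper bounds assume advance knowledge of $A$.

The closest earlier work is as follows. G\"uttel and Simunec~\cite[Section~4]{GS} study how much one partially orthogonalized step can increase the condition number. The Faber--Manteuffel theorem~\cite{FM} characterizes short recurrences for orthogonal bases in exact arithmetic. Selective and partial reorthogonalization~\cite{PS,Si} give sufficient amounts of work for the Lanczos process. Greenbaum~\cite{Gr} and Musco, Musco, and Sidford~\cite{MMS} relate finite precision Lanczos to polynomials that are small near the spectrum. Derezi\'nski, Epperly, and Meyer~\cite{DEM} prove worst-case lower bounds on the number of products with $A$. We know of no earlier two-sided bound on the number of updates for an individual matrix.

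Several of our tools come from elsewhere. The lower bounds adapt the principle of the data-rate theorems of control theory~\cite{NE,TM}, that feedback must carry as much information as the instability produces. They also resemble Morgenstern's volume argument~\cite{Mo}. The upper bounds start from Newton bases and ordered Richardson iterations~\cite{BHR,Re}, whose sensitivity at outlying eigenvalues is well known~\cite{ELM}. We order the shifts by the device of Shah and Urschel~\cite{SU}, which rests on stochastic domination of determinantal measures~\cite{Ly}.

We write $\norm\cdot$ for the $2$-norm, $\kappa(\cdot)$ for the condition number, and $B_{1:m}$ for the first $m$ columns of $B$. Spectra $\Lambda(A)$ are counted with multiplicity, $\Delta(F)$ is the Vandermonde determinant of a finite set $F$, and $x^+=\max(x,0)$. The backward error of $x$ is $\norm{b-Ax}/(\norm A_{\mathsf F}\norm x+\norm b)$. Throughout, $\norm A\le1$, and $K\ge\max(n,100)$ is a size parameter. The letter $C$ denotes absolute constants that may change from line to line, and $c>0$ is a sufficiently small absolute constant.

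Section~\ref{sec:model} describes the methods and the rounding errors, and Section~\ref{sec:tools} proves three lemmas. Section~\ref{sec:basis} treats the basis and Section~\ref{sec:solve} the linear system. Examples follow in Section~\ref{sec:examples}.

\section{Sketched GMRES as a vector method}\label{sec:model}

A cycle of sGMRES starts from $b_1=b$ and builds $B=[b_1,\dots,b_{m+1}]$ by
\begin{equation}\label{eq:rec}
T_{j+1,j}\,b_{j+1}=Ab_j-\sum_{i\in J_j}T_{ij}b_i,\qquad J_j\subseteq\{1,\dots,j\}.
\end{equation}
It returns $B_{1:m}y$, where $y$ minimizes $\norm{S(b-AB_{1:m}y)}$ for a sketching matrix $S$. Truncated Arnoldi takes for $J_j$ the last $t$ indices, sketch-and-select Arnoldi~\cite{GS} chooses $J_j$ from the sketches, and the rule of~\cite{BCM} varies $t$. A fixed preconditioner is absorbed into $A$. We work with a class that contains all these variants.

\paragraph{Operations.}
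A \emph{vector method} starts with $b$ and a list of \emph{stored vectors}, which may depend on $A$ but not on $b$. Each step adds either the product of $A$ with an available vector or a linear combination of available vectors. A combination with $k$ terms costs $k$ \emph{updates}. Outputs must be available vectors. The operations, operands, and coefficients may be any measurable functions of $A$, of the vectors computed so far, and of independent random numbers. Thus sketches, inner products, and small least squares problems are free.

Restarted sGMRES with $d$ products and on average $t\ge1$ projections per step uses $O(td)$ updates. Other ways of producing long vectors, such as products with $A^*$ or fast transforms, are outside the class.

In the lower bounds the method is \emph{$K$-bounded}. This means that it uses at most $K$ stored vectors, $K$ products, and $K$ updates, and that there is no overflow or underflow: the norms of its vectors and the moduli of the real and imaginary parts of its coefficients are zero or lie in $[2^{-K},2^K]$. Products with the zero vector are omitted.

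\paragraph{Admissible errors.}
As in~\cite{BCM}, errors are bounded normwise. We call them \emph{admissible} if
\begin{equation}\label{eq:adm}
\norm{\fl(Av)-Av}\le u\norm v,\qquad
\Bigl\lVert\fl\Bigl(\sum_l\alpha_lv_l\Bigr)-\sum_l\alpha_lv_l\Bigr\rVert\le u\sum_l|\alpha_l|\norm{v_l}.
\end{equation}
The upper bounds hold for all admissible errors.

\paragraph{Test errors.}
The lower bounds use one fixed random model. The real and imaginary parts of each coefficient are rounded to $\lceil\log_2(1/u)\rceil$ significant bits, and the combination is then formed exactly. The $j$-th product, with operand $v_j$, returns
\begin{equation}\label{eq:test}
w_j=Av_j+\mu s_j\xi_j,\qquad \mu=u/K^2.
\end{equation}
Here $s_j$ is the power of two with $s_j/2<\norm{v_j}\le s_j$, and the $\xi_j$ are independent standard Gaussian vectors in $\mathbb F^n$. Markov's inequality gives $\mathbb P(\norm{\xi_j}>K^2/2)\le4/K^3$. So with probability at least $1-1/K$, the errors in up to $K+1$ products are all admissible.

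A lower bound for test errors therefore applies to every method that is guaranteed to work under~\eqref{eq:adm}. It says nothing about special inputs on which a particular floating-point implementation makes more structured errors.

\section{Growth and correction of rounding errors}\label{sec:tools}

For a matrix $F$, define
\[
\Phi(F)=\sum_i\log^+\sigma_i(F)=\max_{r\ge0}\log\norm{{\textstyle\bigwedge^r}F}.
\]
This is the logarithm of the largest factor by which $F$ expands a volume of any dimension. It does not increase on passing to a submatrix, and it is a continuous subharmonic function of $z$ when $F$ is a polynomial in $z$. Moreover,
\begin{equation}\label{eq:weyl}
\sum_{\lambda\in\Lambda(F)}\log^+|\lambda|\le\Phi(F)\le\tfrac12\log\det(I+F^*F),
\end{equation}
where the first inequality, for square $F$, is Weyl's.

The first lemma says that an update can compensate for a volume expansion of at most about $1/u$. The \emph{transcript} of a run with test errors lists its operations, operand indices, rounded coefficients, and scales $s_j$. We consider runs of $K$-bounded methods followed by one extra product. Let $\zeta$ collect the vectors $\xi_j$, and also $b$ when $b$ is standard Gaussian. If a fixed transcript is executed with a variable $\zeta$, every vector is an affine function of $\zeta$.

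\begin{lemma}\label{lem:count}
To each transcript attach an affine function $Y=\Psi\zeta+y$ over $\mathbb F$. With probability at least $1-1/K$, every transcript, with $N$ updates and $d\ge1$ products, satisfies
\[
\tfrac12\log\det(I+\Psi^*\Psi)\le\tfrac12\norm Y^2+NL+C(N+d)\log K.
\]
\end{lemma}

\begin{proof}
Let $\beta=1$ for $\mathbb F=\mathbb R$ and $\beta=2$ for $\mathbb F=\C$. Completing the square in the Gaussian integral gives
\[
\mathbb E\exp(-\beta\norm Y^2/2)\le\det(I+\Psi^*\Psi)^{-\beta/2}.
\]
By Markov's inequality, a fixed transcript violates the claim with probability at most $u^{\beta N}K^{-C(N+d)}$. A coefficient has $O((K/u)^\beta)$ possible values, and an operand index or a scale has $O(K)$. Hence there are at most $u^{-\beta N}K^{C_0(N+d)}$ transcripts with given $N$ and $d$, for an absolute $C_0$. Take $C=C_0+2$ and sum over $N\ge0$ and $d\ge1$.
\end{proof}

Since the bound holds for all transcripts at once, it holds for the one that an adaptive method produces. The next lemma is a converse. It stabilizes a recurrence $y_j=A_jy_{j-1}$ by correcting a few coordinates.

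\begin{lemma}\label{lem:control}
Let $A_1,\dots,A_d\in\C^{n\times n}$, and let $\cG$ be block lower triangular with blocks $\cG_{kj}=A_k\cdots A_{j+1}$ for $0\le j\le k\le d$, where $\cG_{jj}=I$. For every $\Gamma>0$ there are sets $I_j\subseteq\{1,\dots,n\}$ and matrices $P_j$, whose rows outside $I_j$ vanish, with the following properties.
\begin{enumerate}
\item[(a)] $\norm{(I-P_k)A_k(I-P_{k-1})\cdots A_{j+1}(I-P_j)}\le\sqrt n\,\Gamma$ for $0\le j\le k\le d$.
\item[(b)] $\sum_j|I_j|\le\Phi(\cG/\Gamma_0)/\log(\Gamma/\Gamma_0)$ whenever $0<\Gamma_0<\Gamma$.
\item[(c)] If column $i$ of block column $j$ of $\cG$ has norm at most $\Gamma$, then $i\notin I_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Scan the block columns $\cG_d,\dots,\cG_0$ in this order, one column at a time. Select a column if its distance from the span of those already selected exceeds $\Gamma$. Let $I_j$ index the columns selected from $\cG_j$. Then (c) is immediate. The $r=\sum_j|I_j|$ selected columns span a volume of at least $\Gamma^r$, which gives (b).

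Let $\mathcal S_j$ be the span of the columns selected from $\cG_j,\dots,\cG_d$, with $\mathcal S_{d+1}=\{0\}$. Let $R_j$ be the orthogonal projection of $\cG_j$ onto $\mathcal S_j^\perp$. Its columns have norm at most $\Gamma$, so $\norm{R_j}\le\sqrt n\,\Gamma$. Since $\cG$ is nonsingular, there is a unique $P_j$ with rows supported on $I_j$ such that
\[
R_jf-\cG_j(I-P_j)f\in\mathcal S_{j+1}\qquad\text{for all }f.
\]
Put $y=(I-P_j)f$. We have $\cG_jy=e_j\otimes y+\cG_{j+1}A_{j+1}y$, where the last term is absent if $j=d$. Both $R_jf$ and $e_j\otimes y$ are orthogonal to $\mathcal S_{j+1}$. Projecting onto $\mathcal S_{j+1}^\perp$ therefore gives
\[
R_jf=e_j\otimes y+R_{j+1}A_{j+1}y.
\]
By downward induction on $j$, the matrix in (a) is block $k$ of $R_j$.
\end{proof}

We will apply Lemma~\ref{lem:control} to Newton polynomials. Their nodes are ordered so that each eigenvalue contributes at most one large singular value to $\cG$.

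\begin{lemma}\label{lem:nodes}
Let $\Omega\subset\{|z|\le3\}$ have $\nu>d$ points, let $\psi:\Omega\to(0,1]$, and put $\norm q_\psi=\max_\Omega\psi|q|$. There are distinct $\theta_1,\dots,\theta_{d+1}\in\Omega$ for which the following holds. Define
\[
\omega_k(z)=\prod_{i\le k}(z-\theta_i),\qquad \pi_0=1,\qquad \pi_k=\omega_k/\norm{\omega_k}_\psi\quad(1\le k\le d),
\]
and let $0<\delta\le1$ and $M=5\nu^5/\delta$.
\begin{enumerate}
\item[(a)] For $k\le d+1$, the interpolation operator $\mathcal I_k$ at $\theta_1,\dots,\theta_k$ has norm at most $k\nu^{3/2}$ with respect to $\norm\cdot_\psi$. For $k\le d$, every monic $q$ of degree $k$ satisfies $\norm{\omega_k}_\psi\le\nu^{5/2}\norm q_\psi$.
\item[(b)] Let $1\le k\le d$ and $|z|\le2$, and suppose $|z-\theta_i|\ge\delta$ for $i\le k$. Then $|q(z)|\le M\norm q_\psi|\pi_k(z)|$ whenever $\deg q\le k$. In particular, $|\pi_j(z)|\le M|\pi_k(z)|$ for $0\le j\le k$.
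\item[(c)] Let $G_k(z)$ be the lower triangular matrix with polynomial entries $(\pi_i/\pi_j)(z)$, $0\le j\le i\le k$. For $k$ and $z$ as in (b),
\[
\Phi\bigl(G_k(z)/((k+1)M^2)\bigr)\le\log^+|\pi_k(z)|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The choice of nodes follows~\cite[Section~3]{SU}. A $k$-dimensional subspace of $\C^\Omega$ defines a probability measure on $k$-subsets of $\Omega$, proportional to the squared moduli of the minors of a basis. If one subspace is contained in another, the first measure is stochastically dominated by the second~\cite[Theorem~6.2]{Ly}. Equivalently, they can be coupled so that the random subsets are nested.

The subspaces $\{\psi q:\deg q<k\}$ give the measures $\mathbb P_k(F)\propto|\Delta(F)|^2\prod_{x\in F}\psi(x)^2$. Joining the couplings gives a random chain $F_1\subset\dots\subset F_{d+1}$ with $F_k\sim\mathbb P_k$, and
\[
\mathbb E\sum_k\ \sum_{\theta\in F_k,\ x\notin F_k}\frac{\mathbb P_k((F_k\setminus\{\theta\})\cup\{x\})}{\mathbb P_k(F_k)}=\sum_kk(\nu-k)\le\nu^3.
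\]
Fix a chain $F_k=\{\theta_1,\dots,\theta_k\}$ for which the sum is at most $\nu^3$. With $q_\theta=\omega_k/(z-\theta)$, each ratio equals $|\psi(x)q_\theta(x)|^2/|\psi(\theta)q_\theta(\theta)|^2$. Hence
\begin{equation}\label{eq:lag}
\norm{q_\theta}_\psi\le\nu^{3/2}\psi(\theta)|q_\theta(\theta)|,\qquad\theta\in F_k.
\end{equation}
Lagrange's formula now bounds $\mathcal I_k$, and $\omega_k=q-\mathcal I_kq$ gives the rest of (a).

For (b), interpolate $q$ on $F_{k+1}$. The corresponding $q_\theta$ are monic of degree $k$, so~\eqref{eq:lag} and (a) give $\psi(\theta)|q_\theta(\theta)|\ge\nu^{-4}\norm{\omega_k}_\psi$. Also $|q_\theta(z)|\le(5/\delta)|\omega_k(z)|$. Summing the $k+1\le\nu$ terms of Lagrange's formula proves (b).

For (c), the full matrix $(\pi_i(z)/\pi_j(z))_{i,j\le k}$ has rank one. By (b), its entries above the diagonal have modulus at most $M$, so $\sigma_2(G_k(z))\le(k+1)M$. Again by (b), $|\pi_i(z)|\le M|\pi_k(z)|$ and $|\pi_j(z)|\ge1/M$. Thus $\sigma_1(G_k(z))\le(k+1)M^2|\pi_k(z)|$.
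\end{proof}

\section{The cost of a well-conditioned Krylov basis}\label{sec:basis}

In this section $b$ is a fixed unit vector and $h_1,\dots,h_m>0$. The product $\Pi_j=h_1\cdots h_j$ is the minimum of $\norm{q(A)b}$ over monic $q$ of degree $j$, and
\begin{equation}\label{eq:D2}
D_m=\sum_{j=1}^m(m-2j)\log h_j=2\sum_{j=1}^{m-1}\log\Pi_j-m\log\Pi_m.
\end{equation}

A \emph{Krylov recurrence} is a vector method without stored vectors that performs $m$ products $w_j=\fl(Ab_j)$, where $b_1=b$ and $b_{j+1}$ is formed from the vectors available after the $j$-th product. Its output is $B=[b_1,\dots,b_{m+1}]$. This includes~\eqref{eq:rec}, and it also allows auxiliary vectors such as Ritz vectors.

Let $W=[w_1,\dots,w_m]$. Under test errors, $B=[b,W]U$ for an upper triangular $U$ determined by the transcript. If $B$ has full rank, then $U$ is nonsingular, so $W=BT$ for an unreduced Hessenberg matrix $T$ determined by the transcript. Thus $B$ is an exact Krylov basis for $A+E$, where
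\begin{equation}\label{eq:E}
E=(W-AB_{1:m})B_{1:m}^\dagger,\qquad \norm E\le\sqrt m\,u\,\kappa(B)\ \text{ if the errors are admissible}.
\end{equation}
Let $\tilde h_j$ be the subdiagonal Arnoldi coefficients of $(A+E,b)$. Our first bound needs no assumption on the spectrum.

\begin{theorem}\label{thm:basis-lower}
Run a $K$-bounded Krylov recurrence with test errors, and let $N$ be its number of updates. With probability at least $1-1/K$, either $B$ is rank deficient or
\begin{equation}\label{eq:basis-lower}
\sum_{0\le i<j\le m}\log\frac{h_i}{\tilde h_j}\le(N+m)(L+C\log K)+m\log\kappa(B).
\end{equation}
\end{theorem}

\begin{proof}
Append a product with $b_{m+1}$, and apply Lemma~\ref{lem:count} to $Y=b_{m+1}/s_{m+1}$. In the actual run $\norm Y\le1$, so
\begin{equation}\label{eq:phi-up}
\Phi(\Psi)\le NL+C(N+m)\log K.
\end{equation}

Fix the transcript and put $\ell_j=T_{j+1,j}$. Adding $b$ to $\xi_k$ changes $Y$ by $\mu(s_k/s_{m+1})q_k(A)b$, where $q_k$ has degree $m-k$ and leading coefficient $1/(\ell_k\cdots\ell_m)$. For $k=1,\dots,m$, these changes of $\zeta$ are orthonormal. The $q_k$ have the distinct degrees $m-1,\dots,0$, so the changes of $Y$ span the volume
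\[
\prod_{k=1}^m\frac{\mu s_k}{s_{m+1}}\,\frac{h_1\cdots h_{m-k}}{|\ell_k\cdots\ell_m|}\le e^{\Phi(\Psi)}.
\]
Let $\rho_j$ be the distance from $b_j$ to the span of its predecessors. A QR factorization of $B$ gives $\tilde h_j=|\ell_j|\rho_{j+1}/\rho_j$, and hence $|\ell_k\cdots\ell_m|=\tilde h_k\cdots\tilde h_m\,\rho_k/\rho_{m+1}$. Since $s_k\ge\rho_k$ and $\rho_{m+1}/s_{m+1}\ge1/(2\kappa(B))$,
\[
\Phi(\Psi)\ge\sum_{i=1}^m(m-i)\log h_i-\sum_{j=1}^mj\log\tilde h_j-m\log\frac{2\kappa(B)}\mu.
\]
The difference of the two sums is the left side of~\eqref{eq:basis-lower}. Now use~\eqref{eq:phi-up}.
\end{proof}

We call $(A,b)$ \emph{$K$-regular} if, with $\mathbf 1$ the vector of ones,
\[
A=X\diag(\lambda_i)X^{-1},\quad b=X\mathbf 1,\quad \norm X,\norm{X^{-1}}\le K,\quad |\lambda_i-\lambda_j|\ge1/K\ \ (i\ne j).
\]
For such a pair and every polynomial $q$,
\begin{equation}\label{eq:equiv}
K^{-1}\max_i|q(\lambda_i)|\le\norm{q(A)b}\le K^{3/2}\max_i|q(\lambda_i)|.
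\end{equation}
For regular pairs, $\tilde h_j$ can be replaced by $h_j$ and the lower bound can be matched.

\begin{theorem}\label{thm:basis}
Let $(A,b)$ be $K$-regular, with $K\le u^{-c}$ and $1\le m<n$.
\begin{enumerate}
\item[(a)] If a $K$-bounded Krylov recurrence with at most $N$ updates achieves $\kappa(B)\le u^{-1/2}$ with probability at least $1/2$ under test errors, then
\[
N\ge\frac{D_m}{L+C\log K}-2m.
\]
\item[(b)] There is a complex recurrence of the form~\eqref{eq:rec}, depending on $A$ and $b$, with
\[
N\le\frac{2D_m^+}{L-C\log K}+3m
\]
updates, such that $\kappa(B)\le K^C$ and $\norm{AB_{1:m}-BT}\le K^Cu$ for all admissible errors.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
With positive probability the errors are admissible, $\kappa(B)\le u^{-1/2}$, and~\eqref{eq:basis-lower} holds. Then~\eqref{eq:E} gives $\norm{X^{-1}EX}\le K^{-6}$. Each eigenvalue of $\diag(\lambda_i)+X^{-1}EX$ is therefore within $K^{-6}$ of its own $\lambda_i$. Integrating the resolvent over circles of radius $1/(2K)$ shows that each spectral projector moves by at most $4K^{-5}$. Hence $(A+E,b)$ is $2K$-regular.

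By the Cauchy--Binet formula, the minimum of $\sum_i|q(\lambda_i)|^2$ over monic $q$ of degree $j$ is $V_{j+1}/V_j$, where $V_j$ is the sum of $|\Delta(F)|^2$ over the $j$-subsets $F$ of $\Lambda(A)$. The perturbation changes each distance between eigenvalues by a factor in $[1-2K^{-5},1+2K^{-5}]$. It thus changes each $V_j$ by a factor in $[1/2,2]$. By~\eqref{eq:equiv}, the products $h_1\cdots h_j$ and $\tilde h_1\cdots\tilde h_j$ agree within a factor $K^C$. The left side of~\eqref{eq:basis-lower} is then at least $D_m-Cm\log K$, so $D_m\le(N+2m)(L+C\log K)$.
\end{proof}

\begin{proof}[Proof of (b)]
\emph{Step 1: An exact Newton basis.}
Apply Lemma~\ref{lem:nodes} with $\Omega=\Lambda(A)$, $\psi=1$, $d=n-1$, and $\delta=K^{-2}$, so that $M\le K^C$. Let $z_i=\pi_{i-1}(A)b$ and $Z=[z_1,\dots,z_n]$. If $q=\sum_j\alpha_j\pi_j$, then $\alpha_j\pi_j=(\mathcal I_{j+1}-\mathcal I_j)q$, with $\mathcal I_0=0$. Lemma~\ref{lem:nodes}(a) and~\eqref{eq:equiv} give
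\begin{equation}\label{eq:Z}
\norm Z,\norm{Z^{-1}}\le K^C,\qquad K^{-C}\le\norm{\omega_j}_\psi/\Pi_j\le K^C.
\end{equation}
Write $\gamma_j\pi_j=(z-\theta_j)\pi_{j-1}$. Clearly $\gamma_j\le2$. Evaluating at $\theta_{j+1}$, where $|\pi_{j-1}|\ge1/M$, gives $\gamma_j\ge1/(KM)$. So the matrices
\[
A_j=Z^{-1}(A-\theta_jI)Z/\gamma_j,\qquad1\le j\le m,
\]
have norm at most $K^C$. Apply Lemma~\ref{lem:control} to them with $\Gamma=u^{-1/2}K^{-C_1}$, where $C_1$ is fixed in Step~4.

\emph{Step 2: The number of corrections.}
The matrix $\cG$ is similar to $\bigoplus_{\lambda\in\Lambda(A)}G_m(\lambda)$ through a matrix of condition number at most $K^C$. Therefore
\[
\Phi(\cG/K^C)\le\sum_{\lambda\in\Lambda(A)}\phi(\lambda),\qquad \phi(z)=\Phi\bigl(G_m(z)/((m+1)M^2)\bigr).
\]
If $\lambda\notin\{\theta_1,\dots,\theta_m\}$, then $|\pi_m(\lambda)|\le1$, and Lemma~\ref{lem:nodes}(c) gives $\phi(\lambda)=0$. On the circle $|z-\theta_i|=\delta$, with $i\le m$, we have
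\[
1/M\le|\pi_m(z)|\le\delta(1+1/K)^m|\pi_m'(\theta_i)|\le|\pi_m'(\theta_i)|.
\]
Lemma~\ref{lem:nodes}(c) and the maximum principle give $\phi(\theta_i)\le\log(M|\pi_m'(\theta_i)|)$. Moreover,
\[
\sum_{i=1}^m\log|\pi_m'(\theta_i)|=2\sum_{j=1}^{m-1}\log|\omega_j(\theta_{j+1})|-m\log\norm{\omega_m}_\psi.
\]
With~\eqref{eq:D2} and~\eqref{eq:Z}, we obtain
\begin{equation}\label{eq:phiD}
0\le\Phi(\cG/K^C)\le D_m+Cm\log K.
\end{equation}
Lemma~\ref{lem:control}(b) now yields $\sum_j|I_j|\le m+2D_m^+/(L-C\log K)$.

\emph{Step 3: Only earlier vectors are needed.}
For $i>j$, column $i$ of block column $j$ of $\cG$ has the blocks $Z^{-1}q(A)b$, where $q=(\pi_k/\pi_j)\pi_{i-1}$ and $j\le k\le m$. This $q$ vanishes at $\theta_1,\dots,\theta_j$. At the other eigenvalues $|\pi_j|\ge1/M$, so $|q|\le M$. The column thus has norm at most $K^C\le\Gamma$. By Lemma~\ref{lem:control}(c), $I_j\subseteq\{1,\dots,j\}$.

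\emph{Step 4: The recurrence.}
Let $y_j=Z^{-1}(b_{j+1}-z_{j+1})$, so that $y_0=0$. Define
\begin{equation}\label{eq:newton}
a^{(j)}=P_jA_jy_{j-1},\qquad
b_{j+1}=\fl\Bigl(\gamma_j^{-1}w_j-\gamma_j^{-1}\theta_jb_j-\sum_{i\in I_j}a^{(j)}_ib_i\Bigr).
\end{equation}
The coefficients are known functions of $b_j$, which the model lets us evaluate exactly. The number of updates is at most $2m+\sum_j|I_j|$, as claimed. We have
\[
y_j=(I-P_j)A_jy_{j-1}+g_j,\qquad g_j=f_j-\sum_{i\in I_j}a^{(j)}_iy_{i-1},
\]
where $f_j$ collects the rounding errors of step $j$. There is an absolute $C_0$ such that $\norm{f_j}\le K^{C_0}u$ as long as $a^{(j)},y_0,\dots,y_{j-1}$ have norm at most $1$.

Suppose that $\norm{g_i}\le2K^{C_0}u$ for all $i<j$. Lemma~\ref{lem:control}(a) bounds $y_0,\dots,y_{j-1}$ and $(I-P_j)A_jy_{j-1}$, and hence also $a^{(j)}$, by $K^{C_2}\Gamma u$. Here $C_2$ does not depend on $C_1$. With $C_1=C_2+1$, this bound is $\sqrt u/K$. The sum in $g_j$ then has norm at most $u$, which closes the induction.

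It follows that $\norm{B-Z_{1:m+1}}\le K^C\sqrt u$, and~\eqref{eq:Z} gives $\kappa(B)\le K^C$. Multiplying~\eqref{eq:newton} by $\gamma_j$ gives the bound on $AB_{1:m}-BT$.
\end{proof}

\begin{remark}
By~\eqref{eq:phiD}, $D_m\ge-Cm\log K$. Counting the product as one operation, the optimal cost per step is therefore $\Theta(1+D_m/(mL))$. If $\log K=o(L)$ and $D_m/(mL)\to\infty$, the two bounds differ by a factor $2+o(1)$. The factor $2$ arises because errors are corrected when they reach about $\sqrt u$, as in~\cite{PS,Si}.
\end{remark}

\begin{remark}\label{rem:generic}
Regularity is generic. Let $\Xi$ be a complex Ginibre matrix, with independent Gaussian entries of variance $1/n$. For $\norm{A_0}\le1/2$ and $0<\sigma\le1/8$, with probability $1-O(1/n)$, the matrix $A_0+\sigma\Xi$ has norm at most $1$, and its eigenvector condition number and reciprocal eigenvalue gap are at most $(n/\sigma)^C$~\cite{BGKS}. An independent uniformly distributed unit vector $b$ is unlikely to be nearly orthogonal to any left eigenvector. So the pair is $(n/\sigma)^C$-regular with probability $1-O(1/n)$.
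\end{remark}

\section{The cost of backward stability with restarts}\label{sec:solve}

We now drop all conditions on bases and on the eigenvectors of $A$, and scale so that $\norm A=1$. For $\eta>0$ define
\begin{equation}\label{eq:H}
H_\eta(d)=\inf_{\substack{\deg p\le d\\p(0)=1}}\ \max_{\norm E\le\eta}\ \sum_{\lambda\in\Lambda(A+E)}\log^+\frac{|p(\lambda)|}{\sqrt u},
\qquad W_\eta(d)=d+\frac{H_\eta(d)}L,
\end{equation}
where $p$ and $E$ may be complex. The pseudospectral bound for GMRES~\cite{TE} asks for a polynomial that is small at every eigenvalue of every $A+E$. In~\eqref{eq:H} exceptions are allowed, and each is charged by the logarithm of its size.

\begin{theorem}\label{thm:solve-lower}
Let $\kappa(A)\le K\le u^{-c}$, and let $b$ be standard Gaussian. Suppose that a $K$-bounded vector method with at most $d$ products and $N$ updates attains backward error at most $u^{3/4}$ with probability at least $1/2$ under test errors. Then
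\[
H_{u^2}(d+1)\le NL+C(N+d+1)\log K.
\]
In particular, $N+d+1\ge\frac12W_{u^2}(d+1)$.
\end{theorem}

\begin{proof}
Append a product with the output $x$, and put $r=b-\fl(Ax)$. Let $v_1,\dots,v_{d'}$ be the operands of all products, where $d'\le d+1$. Apply Lemma~\ref{lem:count} to
\[
Y=\bigl(v_1/s_1,\ \dots,\ v_{d'}/s_{d'},\ r/\sqrt u\bigr).
\]
With positive probability the method succeeds, the errors are admissible, $\norm b\le K$, and the conclusion of the lemma holds. Success implies $\norm{b-Ax}\le K^2u^{3/4}\norm b$ and $\norm x\le2K\norm b$. Then $\norm r\le\sqrt u$ and $\norm Y^2\le d+2$. So there is a transcript with
\begin{equation}\label{eq:det}
\tfrac12\log\det(I+\Psi_A^*\Psi_A)\le NL+C(N+d+1)\log K.
\end{equation}
Here $\Psi_{A'}$ denotes the linear map $(b,\xi)\mapsto Y$ obtained by executing this transcript with the matrix $A'$ and with all stored vectors set to zero. We regard it as a complex map.

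We next transfer~\eqref{eq:det} to $A+E$, where $\norm E\le u^2$. Given a run with $A$ and $(b,\xi)$, put
\[
\xi_j'=\xi_j-Ev_j/(\mu s_j).
\]
By~\eqref{eq:test}, the run with $A+E$ and $(b,\xi')$ produces the same vectors. Since $v_j$ depends only on $b,\xi_1,\dots,\xi_{j-1}$, the linear map $(b,\xi)\mapsto(b,\xi')$ is unit triangular. Also $\norm{\xi'-\xi}\le uK^2\norm Y$, so
\[
\norm{(b,\xi',Y)}\le(1+uK^2)\norm{(b,\xi,Y)}.
\]
The squared norms are the quadratic forms of $I+\Psi_{A+E}^*\Psi_{A+E}$ at $(b,\xi')$ and of $I+\Psi_A^*\Psi_A$ at $(b,\xi)$. Their dimension is at most $2K^2$. Taking determinants shows that replacing $A$ by $A+E$ increases the left side of~\eqref{eq:det} by at most $2uK^4\le1$.

Finally, when $\xi=0$ the transcript gives $r=p(A')b$, for a polynomial $p$ that does not depend on $A'$ and has $\deg p\le d+1$ and $p(0)=1$. Thus $p(A+E)/\sqrt u$ is a submatrix of $\Psi_{A+E}$, and~\eqref{eq:weyl} completes the proof.
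\end{proof}

\begin{remark}
Under these assumptions, any restarted sGMRES that succeeds with $d$ products and average truncation size $t\ge1$ has $t\ge H_{u^2}(d+1)/(CdL)$. The sketch, the rule for selecting projections, the restart strategy, and the recycled vectors are all arbitrary.
\end{remark}

The converse uses Algorithm~\ref{alg:sweep}, a Richardson iteration in which a few entries of the residual are corrected after each step. In exact arithmetic it maintains $r_j=b-Ax_j$.

\begin{algorithm}[ht]
\caption{One cycle of Richardson iteration with sparse corrections}\label{alg:sweep}
\begin{algorithmic}[1]
\REQUIRE $b$; shifts $\theta_1,\dots,\theta_d$; matrices $P_0,\dots,P_d$ with row supports $I_j$; stored vectors $e_i$ and $A^{-1}e_i$ for $i\in\bigcup_jI_j$.
\ENSURE An approximate solution $x_d$.
\STATE $a\gets P_0b$, \quad $r_0\gets b-\sum_{i\in I_0}a_ie_i$, \quad $x_0\gets\sum_{i\in I_0}a_iA^{-1}e_i$.
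\FOR{$j=1:d$}
\STATE $f\gets r_{j-1}-Ar_{j-1}/\theta_j$, \quad $a\gets P_jf$.
\STATE $r_j\gets f-\sum_{i\in I_j}a_ie_i$, \quad $x_j\gets x_{j-1}+r_{j-1}/\theta_j+\sum_{i\in I_j}a_iA^{-1}e_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

To handle nonnormal matrices we use~\cite[Theorem~1.5 and Lemma~3.1]{BKMS}. If $\norm A\le1$, $0<\sigma<1$, and $\Xi$ is a complex Ginibre matrix, then for every open set $O\subseteq\C$,
\begin{equation}\label{eq:bkms}
\mathbb E\sum_{\lambda\in\Lambda(A+\sigma\Xi)\cap O}\kappa(\lambda)^2\le\frac{n^2}{\pi\sigma^2}\operatorname{area}(O).
\end{equation}
Here $\kappa(\lambda)\ge1$ is the eigenvalue condition number. The eigenvector matrix $V$ with unit columns satisfies $\kappa(V)^2\le n\sum_\lambda\kappa(\lambda)^2$.

\begin{theorem}\label{thm:solve-upper}
Let $\kappa(A)\le K\le u^{-c}$ and $1\le d\le K$. There are complex data for Algorithm~\ref{alg:sweep}, independent of $b$, such that one cycle followed by three restarts attains backward error at most $Cu$ for every $b\ne0$ and all admissible errors. The method uses $4d+3$ products and at most $CW_{1/K}(d)$ updates and inner products. The inner products may be computed in working precision.
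\end{theorem}

\begin{proof}
Put $H=H_{1/K}(d)+1$, and choose $p$ for which the maximum in~\eqref{eq:H} is at most $H$.

\emph{Step 1: The shifts.}
Let $\delta=K^{-8}$. Apply Lemma~\ref{lem:nodes} with
\[
\Omega=\{z\in\delta+2\delta(\mathbb Z+\mathrm i\mathbb Z):|z|\le3\},\qquad 1/\psi=\max(1,|p|/\sqrt u).
\]
Then $M\le K^C$. The origin has distance $\delta$ from $\Omega$, and $\norm{p/\sqrt u}_\psi\le1$. By Lemma~\ref{lem:nodes}(b),
\begin{equation}\label{eq:origin}
|\pi_j(0)/\pi_k(0)|\le M\quad(j\le k),\qquad 1/|\pi_d(0)|\le M\sqrt u.
\end{equation}

Let $O$ be the union of the open discs of radius $2d\delta$ about $\theta_1,\dots,\theta_d$ and the roots of $p$. If $|z|\le2$ and $z\notin O$, choose $z'\in\Omega$ within $\sqrt2\,\delta$ of $z$. Replacing $z$ by $z'$ changes each linear factor of $\pi_d$ and of $p$ by a relative amount of at most $1/(\sqrt2\,d)$. Since $|\pi_d(z')|\le1/\psi(z')$, we get $|\pi_d(z)|\le7\max(1,|p(z)|/\sqrt u)$. With $M_1=7(d+1)M^2$, Lemma~\ref{lem:nodes}(c) gives
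\begin{equation}\label{eq:scalar}
\Phi(G_d(z)/M_1)\le\log^+(|p(z)|/\sqrt u),\qquad |z|\le2,\ z\notin O.
\end{equation}

\emph{Step 2: From eigenvalues to $A$.}
Let $\cG(A')$ be the block lower triangular matrix with blocks $(\pi_k/\pi_j)(A')$, and put $\Gamma_0=M_1/\delta\le K^C$. We claim that
\begin{equation}\label{eq:claim}
\Phi(\cG(A)/\Gamma_0)\le2H.
\end{equation}
Take $\sigma=1/(K\sqrt{2n})$, and let $E$ be $\sigma\Xi$ conditioned on $\norm{\sigma\Xi}\le1/K$. This event has probability at least $1/2$ because $\mathbb E\norm\Xi_{\mathsf F}^2=n$. The law of $E$ is invariant under multiplication by unimodular scalars. Subharmonicity of $z\mapsto\Phi(\cG(A+zE)/\Gamma_0)$ therefore gives
\begin{equation}\label{eq:submean}
\Phi(\cG(A)/\Gamma_0)\le\mathbb E\,\Phi(\cG(A+E)/\Gamma_0).
\end{equation}

Call $E$ good if $A+E$ has no eigenvalue in $O$ and $\kappa(V)\le1/\delta$. Apply~\eqref{eq:bkms} to $O$ and to the disc $|z|<2$. Markov's inequality shows that $E$ fails to be good with probability at most $40K^8\delta^2$. For good $E$, diagonalization and~\eqref{eq:scalar} give $\Phi(\cG(A+E)/\Gamma_0)\le H$.

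For the other $E$, fix an eigenvalue $z_0$ of one good perturbation of $A$. Then $\norm{G_d(z_0)}\le M_1e^H$ and $\norm{A+E-\theta_jI}\le(5/\delta)|z_0-\theta_j|$. Hence $\norm{\cG(A+E)}\le(10/\delta)^dM_1e^H$, and
\[
\Phi(\cG(A+E)/\Gamma_0)\le n(d+1)\bigl(H+d\log(10/\delta)\bigr)\le K^5H.
\]
These $E$ contribute at most $40K^{-3}H\le H$ to~\eqref{eq:submean}, which proves~\eqref{eq:claim}.

\emph{Step 3: One cycle.}
Apply Lemma~\ref{lem:control} with $\Gamma=u^{-1/5}$ to
\[
A_j=(\pi_j/\pi_{j-1})(A)=\frac{\pi_j(0)}{\pi_{j-1}(0)}(I-A/\theta_j).
\]
By~\eqref{eq:claim}, $\sum_j|I_j|\le CH/L$, which gives the operation count. By Lemma~\ref{lem:control}(a) and~\eqref{eq:origin}, the matrix
\[
(I-P_k)(I-A/\theta_k)\cdots(I-A/\theta_{j+1})(I-P_j)
\]
has norm at most $K^C\Gamma$. When $j=0$ and $k=d$, its norm is at most $K^C\Gamma\sqrt u$.

We have $|\theta_j|\ge\delta$ and $\norm{P_j}\le1+\sqrt n\,\Gamma$. So the error made in forming $r_j$, including that of the inner products, is at most $K^C\Gamma u\norm{r_{j-1}}$, where $r_{-1}=b$. It reaches each later residual multiplied by at most $K^C\Gamma$. Since $K^C\Gamma^2u\le1/2$, induction gives $\norm{r_j}\le K^C\Gamma\norm b$ for the computed residuals, and then
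\[
\norm{r_d}\le K^C(\Gamma\sqrt u+\Gamma^3u)\norm b.
\]
Every term formed in the cycle has norm at most $K^C\Gamma^2\norm b$, and the same computed $a$ updates $r_j$ and $x_j$. Thus $\norm{b-Ax_d-r_d}\le K^C\Gamma^2u\norm b$. Together these bounds give $\norm{b-Ax_d}\le u^{1/4}\norm b$.

\emph{Step 4: Restarts.}
As in~\cite{BCM}, a restart is a step of iterative refinement. Let $x_*=A^{-1}b$, so that $\norm b\le\norm{x_*}\le K\norm b$. An iterate $x$ with $\norm{b-Ax}\le\norm b/(2K)$ lies within $\norm{x_*}/2$ of $x_*$. Computing its residual, running a cycle, and adding the correction gives an iterate $x'$ with
\[
\norm{b-Ax'}\le u^{1/4}\norm{b-Ax}+Cu\norm{x_*}.
\]
This residual is again at most $\norm b/(2K)$. After three restarts it is at most $u\norm b+Cu\norm{x_*}$, so the backward error is at most $Cu$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:solve-lower} and~\ref{thm:solve-upper} use different radii, $u^2$ and $1/K$, and the second can be as small as $u^c$. The difference disappears if the number of digits is multiplied by a constant. Take $k=\lceil2/c\rceil$, replace $p$ by $p^k$, and apply Theorem~\ref{thm:solve-upper} in precision $u^k$ with size parameter $u^{-2}$. Every method covered by Theorem~\ref{thm:solve-lower} is then matched by Algorithm~\ref{alg:sweep} with $O(d+1)$ products and $O(N+d+1)$ updates and inner products.
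\end{remark}

\section{Examples}\label{sec:examples}

In each example $K$ is a sufficiently large polynomial in $n$ and $L$, and we assume $K\le u^{-c}$.

\subsection{Gaussian matrices}

Let $A=(zI+\Xi)/8$ with $|z|\le4$, and let $b$ be an independent uniformly distributed unit vector. By Remark~\ref{rem:generic}, the pair is $K$-regular with probability $1-o(1)$ as $n\to\infty$. By unitary invariance, the numbers $64nh_j^2$ are independent Gamma variables of shape $n-j$. Their logarithms have mean $\log(n-j)+O(1/(n-j))$ and variance $O(1/(n-j))$. From~\eqref{eq:D2} and Chebyshev's inequality, with probability $1-o(1)$,
\[
D_m=\frac12\sum_{0\le i<j\le m}\log\frac{n-i}{n-j}+O(m\log n).
\]
The main term is $\Theta(m^3/n)$, and it is asymptotic to $m^3/(12n)$ for $1\ll m\ll n$. By Theorem~\ref{thm:basis}, the optimal cost per step is
\[
\Theta\Bigl(1+\frac{m^2}{nL}\Bigr).
\]
No rule with a bounded truncation size keeps the basis well conditioned for more than $O(\sqrt{nL})$ steps, and some rule reaches this order.

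\subsection{The role of the condition number}

The discussion in~\cite[Section~6.2]{BCM} links the required truncation size to $\kappa(A)$. For a basis of given length there is no such link, since $D_m$ is invariant under shifts of $A$. Take $b=\mathbf 1/\sqrt n$ and $|z|\le1$.

For $A=(zI+\diag(e^{2\pi\mathrm ij/n}))/2$, every $h_j$ equals $1/2$, so $D_m=m\log2$. A bounded number of updates per step suffices, although $\kappa(A)\to\infty$ as $z\to-1$.

Now let $A=(zI+\diag(j^{-2}))/2$. The factor $1/2$ changes $D_m$ by $m\log2$, so we may compute with $\lambda_j=j^{-2}$. The Cauchy--Binet formula gives $\prod_{j<m}\Pi_j\ge n^{-m/2}|\Delta(\{\lambda_1,\dots,\lambda_m\})|$. The monic polynomial with these $m$ roots gives $\Pi_m\le\lambda_1\cdots\lambda_m$. By~\eqref{eq:D2} and Stirling's formula,
\[
D_m\ge2\sum_{1\le i<j\le m}\log\frac{j^2-i^2}{ij}-O(m\log n)=m^2\log(4/e)-O(m\log n).
\]
For $z=1$ this matrix is positive definite with $\kappa(A)\le2$, and two projections per step suffice in exact arithmetic. In precision $u$, for $m\gg L$, at least a constant multiple of $m/L$ updates per step is needed.

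\subsection{Estimating $H_\eta(d)$}

Suppose that $0<\rho<|z_0|$ and $(\rho/|z_0|)^d\le\sqrt u$. The polynomial $(1-z/z_0)^d$ and~\eqref{eq:weyl} give
\[
H_\eta(d)\le d\sum_i\log^+\frac{\sigma_i(A-z_0I)+\eta}\rho.
\]
In Theorem~\ref{thm:solve-upper}, an outlying singular value of size $O(\rho)$ thus costs only $O(1/L)$ updates per step.

Determinants give estimates in the other direction. Let $A$ be diagonal, with each $k$-th root of unity once and half of each root $a=\lfloor k/(10L)\rfloor$ times, so that $n=(a+1)k$. For $w\ne0$,
\[
\det(I-e^{\mathrm i\varphi}A/w)=(1-\chi)(1-2^{-k}\chi)^a,\qquad\chi=(e^{\mathrm i\varphi}/w)^k.
\]
Average over $|\varphi|\le u^2$, using $|1-\rho e^{\mathrm i\vartheta}|\ge\max(1,\rho)|\sin(\vartheta/2)|$. The mean of $\log|1-\chi|$ is at least $\log^+|\chi|-3L$, and likewise for $2^{-k}\chi$. Treating $|\chi|\le2^{k/2}$ and $|\chi|>2^{k/2}$ separately, the mean of $\log|\det|$ is at least $-4L$. Factoring $p$ gives $H_{u^2}(d)\ge nL/2-4dL$. By Theorem~\ref{thm:solve-lower}, $N+d+1\ge n/12$. So no $K$-bounded vector method improves by more than a constant factor on multiplying by the stored inverse, although $\kappa(A)\le2$ and exact GMRES terminates within $2k$ steps.

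\section{Conclusions}

Under normwise rounding errors, the work needed to stabilize a Krylov recurrence is governed by how much its errors expand volume, and one vector update compensates for a factor of about $1/u$. For regular pairs this determines the order of the optimal truncation size from the Arnoldi coefficients. For every moderately conditioned matrix it bounds the work of a backward stable solve from below by $W_{u^2}$ and from above by $W_{1/K}$, up to constants.

Two questions remain open. The first is whether a rule that sees only sketches, such as the doubling rule of~\cite{BCM}, can come close to these bounds. Our optimal recurrences require advance knowledge of $A$, and we have not counted the cost of obtaining it. The second is whether the factor $2$ in Theorem~\ref{thm:basis} can be removed.

\end{document}
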